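\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Optimal Preconditioning under Covariate Shift:\\ A Short Proof by Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Zhang, Chen and Fang showed that a preconditioned linear estimator is minimax optimal, up to a constant factor, for linear regression under covariate shift with the parameter in an ellipsoid. Their result consists of a lower bound, an upper bound, and an identity that matches the two. This paper proves all three, with the same constants, in under two pages. We project the error of an arbitrary estimator onto the noise and the score of a prior. One integration by parts shows that the projection has the second moment of the error of a \emph{linear} estimator. Both bounds are then values of one function, whose saddle point is found by a short mixing argument. No duality theorem is used, and singular covariances need no separate treatment. We also show that the minimax rate is the root of one scalar equation, and give a preconditioner in closed form that attains this rate.
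\end{abstract}

\section{Introduction}

Under covariate shift, a predictor is fitted on one distribution of inputs and judged on another. In linear regression the problem involves three matrices: the source covariance $S$, the target covariance $T$, and the matrix $M$ of an ellipsoid that contains the parameter. They need not commute, so the problem does not split into coordinates. The main result of \citet[Theorems 1--3]{liu} is that a linear map of the unbiased source estimator is nevertheless minimax optimal up to a constant, for every such triple.

Their proof reaches the two bounds by unrelated routes. The lower bound comes from a matrix Bayesian Cram\'er--Rao inequality and is a maximum over priors. The upper bound is a minimum over preconditioners. To match them, the authors form a Lagrangian dual, solve a quadratic matrix equation, remove a symmetry constraint by a polar decomposition, and pass to a limit when $T$ is singular. This prompts a question:
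\begin{center}
\textit{Is there a direct reason why no estimator does much better than a preconditioned one?}
\end{center}

We answer it with a single function. Take $M=I$, and let $J=nS/\sigma^2$, where $n$ is the sample size and $\sigma^2$ is the noise level. Put
\[
r(H,F)=\ip{T}{(I-HJ)F(I-HJ)^\top+HJH^\top}.
\]
If a statistic $z$ has mean $Jw$ and covariance $J$, and $w$ has second moment $F$, this is the squared bias plus the variance of the linear estimator $Hz$. The proof has three steps.
\begin{enumerate}
\item For every estimator and every $F\succeq0$ with $\tr F\le1/\pi^2$, the worst-case risk is at least $r(H,F)$ for some $H$. The matrix $H$ is the regression coefficient of the estimator's error on the noise.
\item The worst-case risk of a preconditioned estimator is at most a constant times $\max_F r(H,F)$.
\item We have $\max_F\min_H r=\min_H\max_F r$, because $r$ is affine in $F$ and the best $H$ is continuous in $F$.
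\end{enumerate}
The first step keeps the prior of \citet{liu}. It needs only a projection and an integration by parts, and it delivers the lower bound in the same form as the upper bound. The third step, a few lines long, then replaces the whole duality computation. The complete proof is in Appendices~\ref{app:lower} and~\ref{app:alg}, and it relies on no cited result.

Section~\ref{sec:explicit} adds a closed form for the rate, which the main proof does not use. The later results of \citet{liu} on stochastic gradient descent are a separate matter and are not treated here.

\section{Related Work}

\textbf{Linear Minimax Estimation.}
For commuting matrices, the near-optimality of linear estimators on ellipsoids is due to \citet{pinsker} and \citet{dlm}. In general, the best linear estimator is linear Bayes for a least favorable moment matrix \citep{lauter,pilz}. Theorem~\ref{thm:match} is an instance of this classical fact, which \citet[Lemma 2.2]{jn} derive from conic duality. Our proof of it adapts the usual argument that a Bayes rule for a least favorable prior is minimax, in the tradition of \citet{wald}. For the comparison with nonlinear estimators, \citet{jn} use a Gaussian prior, whose mass outside the constraint costs a logarithmic factor. \citet{pwx} determine the minimax risk under elliptical constraints up to a universal constant, through a functional of the whole design law. In the covariate shift literature, the preconditioned estimator goes back to \citet{lei}.

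\noindent\textbf{Information Inequalities.}
The integration by parts below is the one behind the inequality of \citet{vt}; see \citet{gl}, \citet{gs} for the matrix form, and \citet{young} for a recent refinement. Minimizing over $H$ in Lemma~\ref{lem:lin} recovers that inequality for our prior. The difference is that we keep the score of the data and the score of the prior apart, so that one produces a variance and the other a bias. This is close in spirit to the use of the biased Cram\'er--Rao bound by \citet{hl} and \citet{bg}. The squared-cosine density is classical \citep{bickel}. Its use on rotated boxes inside the ellipsoid is taken from \citet{liu}.

\section{Problem Formulation and Minimax Lower Bound}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\ip{A}{B}=\tr(A^\top B)$, and $\|w\|_A^2=w^\top Aw$. For symmetric $B$, the matrix $B_+$ is obtained by setting the negative eigenvalues of $B$ to zero.

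\subsection{Problem Setup}

\subsubsection{Linear Regression under Covariate Shift}

A pair $(x,y)\in\R^d\times\R$ has a source law $P$ and a target law $Q$, with the same conditional law of $y$ given $x$. Let $S=\E_P[xx^\top]$ and $T=\E_Q[xx^\top]$. An estimator $\hat w$ is a measurable function of $n$ independent source samples $(x_k,y_k)$ and an independent random seed. Its loss is $\|\hat w-w^*\|_T^2$. Fix $M\succ0$ and $\sigma>0$, and set
\[
W=\{w:\|w\|_M\le1\},\qquad S'=M^{-1/2}SM^{-1/2},\qquad T'=M^{-1/2}TM^{-1/2},\qquad J=\frac{nS'}{\sigma^2}.
\]

\subsubsection{Assumptions}

\begin{assumption}[Common Minimizer]\label{a:min}
A vector $w^*\in W$ minimizes $\E(y-x^\top w)^2$ over $w\in\R^d$ under both $P$ and $Q$.
\end{assumption}

\begin{assumption}[Fourth Moment]\label{a:four}
$\E_P[xx^\top Bxx^\top]\preceq\psi\tr(SB)\,S$ for all $B\succeq0$.
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
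The residual $\epsilon=y-x^\top w^*$ satisfies $\E_P[\epsilon^2xx^\top]\preceq\sigma^2S$.
\end{assumption}

\subsection{Minimax Lower Bound}

\begin{definition}
Let $\cP=\cP(W,S,T)$ be the class of pairs $(P,Q)$ with covariances $S$ and $T$ that satisfy Assumptions~\ref{a:min}--\ref{a:noise}. We take it to be nonempty, as it is whenever $\psi\ge3$. The minimax risk is
\[
R^*=\inf_{\hat w}\sup_{\cP}\E\|\hat w-w^*\|_T^2 .
\]
\end{definition}

Let $\cF=\{F\succeq0:\tr F\le1/\pi^2\}$; on this set the trace is the nuclear norm. For $F\in\cF$, define
\begin{equation}\label{eq:sigma}
\Sigma_F=F^{1/2}\bigl(I+F^{1/2}JF^{1/2}\bigr)^{-1}F^{1/2}=F(I+JF)^{-1}.
\end{equation}
This matrix is symmetric and continuous in $F$. It equals $(F^{-1}+J)^{-1}$ when $F$ is invertible, and it gives that expression its meaning when $F$ is singular.

\begin{theorem}[Lower Bound; \citealp{liu}]\label{thm:lower}
For all $S,T\succeq0$,
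\[
R^*\ \ge\ L:=\sup_{F\in\cF}\ip{T'}{\Bigl(F^{-1}+\frac{nS'}{\sigma^2}\Bigr)^{-1}}.
\]
\end{theorem}

We prove the bound for each fixed law of the covariates, with Gaussian noise, whereas \citet{liu} use Gaussian covariates. In particular, it holds whether or not Assumption~\ref{a:four} is part of the class. Their definition of the class omits that assumption, but their upper bound uses it.

\begin{remark}
In this stronger form, the constant $1/\pi^2$ cannot be increased. Take $d=1$, $S=T=M=1$ and $x=\pm1$. \citet{bickel} proved that the minimax risk for the mean of $N(\mu,1)$ with $|\mu|\le m$ is $1-\pi^2/m^2+o(m^{-2})$. After rescaling, this is $J^{-1}-\pi^2J^{-2}+o(J^{-2})$ as $n\to\infty$. A trace budget $b$ would give the lower bound $J^{-1}-b^{-1}J^{-2}+o(J^{-2})$, which forces $b\le1/\pi^2$.
\end{remark}

\section{Optimal Algorithm}\label{sec:alg}

For $S\succ0$ and a preconditioner $A\in\R^{d\times d}$, consider the estimator and the objective
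\begin{align*}
\hat w_A&=\frac1n\,M^{-1/2}AM^{1/2}S^{-1}\sum_{k=1}^n x_ky_k,\\
U(A)&=\bigl\|(I-A)^\top T'(I-A)\bigr\|+\frac{2\sigma^2+2\psi\|S'\|}{n}\ip{T'}{A(S')^{-1}A^\top}.
\end{align*}

\begin{theorem}[Upper Bound; \citealp{liu}]\label{thm:upper}
For every $A$, we have $\sup_{\cP}\E\|\hat w_A-w^*\|_T^2\le U(A)$. In particular, the estimator $\hat w^{\mathrm{opt}}$ given by a minimizer of $U$ has worst-case risk at most $\min_AU(A)$.
\end{theorem}

\begin{theorem}[Matching Bounds; \citealp{liu}]\label{thm:match}
For all $S\succ0$ and $T\succeq0$,
\[
L=\min_{A\in\R^{d\times d}}\ \frac1{\pi^2}\bigl\|(I-A)^\top T'(I-A)\bigr\|+\frac{\sigma^2}{n}\ip{T'}{A(S')^{-1}A^\top}.
\]
\end{theorem}

Put $\kappa=2+2\psi\|S'\|/\sigma^2$. Then $U/\pi^2$ is the objective of Theorem~\ref{thm:match} with $\kappa\sigma^2/\pi^2$ in place of $\sigma^2$, so $U$ does have a minimizer. Comparing the two objectives term by term gives the optimality statement
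\[
L\ \le\ R^*\ \le\ \sup_{\cP}\E\|\hat w^{\mathrm{opt}}-w^*\|_T^2\ \le\ \max\{\pi^2,\kappa\}\,L .
\]

\begin{remark}
The substitution $A=HJ$ removes every inverse of $S$ from the estimator and from both objectives. We prove Theorems~\ref{thm:upper} and~\ref{thm:match} in the variable $H$, and in that form they also hold for singular $S$.
\end{remark}

\section{Optimality of a Closed-Form Preconditioner}\label{sec:explicit}

If only the rate is wanted, neither matrix optimization problem has to be solved.

\begin{theorem}[Closed Form]\label{thm:explicit}
Let $S\succ0$ and $T\ne0$. The equation
\begin{equation}\label{eq:rho}
\rho=\tr(B_\rho)_+,\qquad\text{where}\quad B_\rho=J^{-1/2}(T'-\pi^2\rho I)J^{-1/2},
\end{equation}
has a unique root $\rho>0$. With $Y=J^{1/2}(B_\rho)_+J^{1/2}$ and $A=(\pi^2\rho I+Y)^{-1}Y$,
\[
\rho\ \le\ R^*\ \le\ \sup_{\cP}\E\|\hat w_A-w^*\|_T^2\ \le\ U(A)\ \le\ (\pi^2+\kappa)\rho .
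\]
\end{theorem}

When $S,T,M$ are diagonal with entries $s_i,t_i,m_i$, equation~\eqref{eq:rho} reads
\[
\rho=\frac{\sigma^2}{n}\sum_{i=1}^d\frac{(t_i-\pi^2\rho\, m_i)_+}{s_i}.
\]
This is a water-filling equation of the kind used by \citet{pinsker}. We do not know an earlier statement of the noncommuting version.

\section{Conclusion}

Under a squared-cosine prior, the error of any estimator has an orthogonal component with the second moment of a linear estimator's error. This is why preconditioning is optimal, and why the lower and upper bounds have the same shape. The factor $\pi^2$ is the cost of fitting that prior inside the ellipsoid.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The substitution $x\mapsto M^{-1/2}x$, $w\mapsto M^{1/2}w$ preserves the assumptions and the loss. So in all proofs we take $M=I$, $S'=S$ and $T'=T$. Recall that
\[
r(H,F)=\ip{T}{(I-HJ)F(I-HJ)^\top+HJH^\top}.
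\]

\begin{lemma}[Linearization]\label{lem:lin}
Let $x$ have any law with $\E[xx^\top]=S$, and let $y=x^\top w+\epsilon$ with $\epsilon\sim N(0,\sigma^2)$ independent of $x$. For every estimator $\hat w$ and every $F\in\cF$, there is $H\in\R^{d\times d}$ such that
\[
\sup_{\|w\|\le1}\E_w\|\hat w-w\|_T^2\ \ge\ r(H,F).
\]
\end{lemma}

\begin{proof}
Write $F=VV^\top$, where the columns $v_1,\dots,v_d$ of $V$ are orthogonal. Independently of the covariates, the noise and the seed, draw independent $\theta_1,\dots,\theta_d$ with density $\frac2\pi\cos^2$ on $(-\frac\pi2,\frac\pi2)$. Set $w=2V\theta$. Then
\[
\|w\|^2=4\sum_i\theta_i^2\|v_i\|^2\le\pi^2\tr F\le1,
\]
so it suffices to bound $\E\|e\|_T^2$ from below, where $e=\hat w-w$. We may assume this expectation is finite. Projecting $\hat w$ onto the range of $T$ does not change the loss, and makes $e$ square integrable.

The vectors
\[
\eta=\sigma^{-2}\sum_k\epsilon_kx_k,\qquad \tau=(\tan\theta_1,\dots,\tan\theta_d)^\top
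\]
are independent and centered. Their covariances are $J$ and $I$, since $\E\tan^2\theta_i=\frac2\pi\int_{-\pi/2}^{\pi/2}\sin^2=1$. Let $H\eta+G\tau$ be the coordinatewise $L^2$ projection of $e$ onto the span of their entries. Then
\begin{equation}\label{eq:proj}
\E[e\eta^\top]=HJ,\qquad \E[e\tau^\top]=G,\qquad \E[ee^\top]\succeq GG^\top+HJH^\top .
\end{equation}

It remains to find $G$. Given the covariates and the seed, $(\theta,y_1,\dots,y_n)$ has density
\[
p\ \propto\ \prod_i\cos^2\theta_i\cdot\exp\Bigl(-\frac1{2\sigma^2}\sum_k(y_k-2x_k^\top V\theta)^2\Bigr),
\qquad\text{so}\qquad \nabla_\theta\,p=2(V^\top\eta-\tau)\,p .
\]
For fixed data, $p$ is smooth in $\theta$ and vanishes on the faces of the cube, and $e=\hat w-2V\theta$ with $\hat w$ constant. Integration by parts gives $\int e\,(\nabla_\theta\,p)^\top d\theta=2V\int p\,d\theta$. Now integrate over the data and the seed. Fubini's theorem applies because $e,\eta,\tau$ are square integrable, and we obtain
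\[
\E\bigl[e\,(V^\top\eta-\tau)^\top\bigr]=V .
\]
By \eqref{eq:proj}, this says $HJV-G=V$. Hence $GG^\top=(I-HJ)F(I-HJ)^\top$. Pairing the inequality in \eqref{eq:proj} with $T$ gives $\E\|e\|_T^2\ge r(H,F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:sigma}, $(I-\Sigma_FJ)F=\Sigma_F$. So when we expand around $H=\Sigma_F$, the linear terms cancel:
\[
(I-HJ)F(I-HJ)^\top+HJH^\top=\Sigma_F+(H-\Sigma_F)(J+JFJ)(H-\Sigma_F)^\top .
\]
Therefore
\begin{equation}\label{eq:f}
f(F):=\min_Hr(H,F)=r(\Sigma_F,F)=\ip{T}{\Sigma_F}.
\end{equation}
Take the covariate laws of any member of $\cP$, and generate $y$ in both domains as in Lemma~\ref{lem:lin}. For each $\|w\|\le1$, the resulting pair lies in $\cP$. The lemma then gives $R^*\ge f(F)$ for every $F\in\cF$.
\end{proof}

\section{Proofs for the Optimal Algorithm in Section~\ref{sec:alg}}\label{app:alg}

Put $A=HJ$ and $z=\sigma^{-2}\sum_kx_ky_k$. Then $\hat w_A=Hz$ and $\frac{\sigma^2}{n}AS^{-1}A^\top=HJH^\top$.

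\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
This is the bias--variance computation of \citet{liu}. Assumption~\ref{a:min} gives $\E[\epsilon x]=0$, so $\E z=Jw^*$. Use $y^2\le2(x^\top w^*)^2+2\epsilon^2$, Assumption~\ref{a:four} with $B=w^*w^{*\top}$, and Assumption~\ref{a:noise} to get
\[
\operatorname{cov}z\preceq n\sigma^{-4}\,\E[y^2xx^\top]\preceq n\sigma^{-4}\bigl(2\psi\|S\|+2\sigma^2\bigr)S=\kappa J .
\]
Since $\|w^*\|\le1$, it follows that
\[
\E\|Hz-w^*\|_T^2\le\|(I-HJ)w^*\|_T^2+\kappa\ip{T}{HJH^\top}\le U(A).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:match}}

\begin{proof}
For $B\succeq0$ we have $\max_{F\in\cF}\ip{B}{F}=\|B\|/\pi^2$. So the objective in the theorem equals $\max_{F\in\cF}r(H,F)$. By \eqref{eq:f}, it is at least $\sup_{\cF}f=L$ for every $H$.

Conversely, the continuous function $f$ attains the value $L$ at some point $F_0$ of the compact convex set $\cF$. Given $F\in\cF$ and $0<t\le1$, let $F_t=(1-t)F_0+tF$. Since $r$ is affine in its second argument, \eqref{eq:f} gives
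\[
L\ \ge\ f(F_t)=(1-t)\,r(\Sigma_{F_t},F_0)+t\,r(\Sigma_{F_t},F)\ \ge\ (1-t)L+t\,r(\Sigma_{F_t},F).
\]
Thus $r(\Sigma_{F_t},F)\le L$. Letting $t\to0$ yields $r(\Sigma_{F_0},F)\le L$ for every $F\in\cF$. So the objective attains the value $L$ at $H=\Sigma_{F_0}$.
\end{proof}

\section{Proof of the Closed Form in Section~\ref{sec:explicit}}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
The function $\rho\mapsto\tr(B_\rho)_+$ is continuous, nonincreasing, and positive at $0$. So \eqref{eq:rho} has a unique root, and it is positive. Write $\lambda=\pi^2\rho$.

For the lower bound, let $\Pi$ be the orthogonal projector onto the range of $(B_\rho)_+$. Put $\Gamma=J^{-1/2}\Pi J^{-1/2}$ and $s=\pi^2\tr\Gamma>0$. Equation~\eqref{eq:rho} says $\ip{T-\lambda I}{\Gamma}=\rho$, that is, $\ip{T}{\Gamma}=(1+s)\rho$. The matrix $F=\Gamma/s$ lies in $\cF$. Since $\Gamma J\Gamma=\Gamma$, we have $\Gamma(I+JF)=(1+s)F$, so $\Sigma_F=\Gamma/(1+s)$. Theorem~\ref{thm:lower} gives $R^*\ge\ip{T}{\Sigma_F}=\rho$.

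For the upper bound, $B_\rho\preceq(B_\rho)_+$ gives $T\preceq\lambda I+Y$. Since $Y\succeq0$ and $I-A=\lambda(\lambda I+Y)^{-1}$,
\[
(I-A)^\top T(I-A)\preceq\lambda^2(\lambda I+Y)^{-1}\preceq\lambda I,
\qquad
A^\top TA\preceq Y(\lambda I+Y)^{-1}Y\preceq Y .
\]
Hence $U(A)\le\lambda+\kappa\ip{Y}{J^{-1}}=(\pi^2+\kappa)\rho$. Theorem~\ref{thm:upper} bounds the risk of $\hat w_A$ by $U(A)$.
\end{proof}

\end{document}
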